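# Exact Feasibility and Deficit Bounds for Largest Deficit First Prioritization: Systems with Monotone Unit Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time applications on shared resources can be managed by ranking them according to their Quality of Service (QoS) deficits. The set of requirements met by this Largest Deficit First (LDF) policy is in general known only through inner and outer bounds. This paper determines it for systems with *monotone unit payoffs*, where each of $n$ users succeeds or fails in each period and is never helped by having more users ahead of it. Suppose requirements accrue as random unit tokens. Then feasibility is decided by the sign of one growth rate $\gamma$, except in the critical case $\gamma=0$. If $\gamma=-\epsilon<0$, the expected largest deficit is at most $(36n/\epsilon)\ln(14n/\epsilon)$ at all times, in every such system, and this is tight up to the logarithm. One run of $O(n\epsilon^{-2}\log(n/\epsilon))$ periods estimates $\gamma$ to within $\epsilon$ with high probability. The exact region can thus be approximated in randomized polynomial time, whereas we show that this is NP-hard for both the known inner bound and the capacity region. The characterization extends to constant rational increments, where the convergence time also depends on their denominator. Bounded payoffs that are monotone only in expectation are covered if the scheduler records them by sampling. Without such rounding, deciding whether LDF meets the requirements from given initial deficits is PSPACE-hard.

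## 1. Introduction

Video processing, control and wireless applications often share compute and communication resources. They generate work periodically, and usually need only a prescribed fraction of it to finish on time. Du and de Veciana [8] studied a modular way to serve them. A scheduler tracks how far each user is behind its requirement, ranks the users, and hands the ranking to the resources, which it treats as a black box. LDF ranks users by decreasing deficit. It needs no model of the resources and costs one sort per period.

The basic question is which requirements LDF meets. The analysis in [8] places this set between an inner bound $R_{\rm IB}$ and the capacity region $C$, and gives conditions under which the two agree. When they differ, three questions remain:

1. Where is the boundary of the set?
2. How large can the deficits be inside it?
3. How long must the system be observed before its long-run behavior is visible?

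The last question is a serious one. We will exhibit a system in which LDF appears to satisfy every user for exponentially many periods and then fails forever.

This paper answers these questions when each user either succeeds or fails in a period, and placing more users ahead of it cannot turn a failure into a success. The constants in our bounds do not depend on the workloads, the resources, or any irreducibility or mixing parameter.

***Related Work.*** Hou and Kumar [10] proved that LDF is optimal for one resource with geometric workloads. For the related Longest Queue First policy, Dimakis and Walrand [7] introduced local pooling and showed that stability can depend on more than mean rates. Efficiency ratios were studied in [13, 14]. Li, Boyaci and Xia [16] obtained nonconvex inner bounds and noted that the full region was unknown. Our model is that of [8], which introduced monotonicity in payoffs. Greedy maximal scheduling on a general interference graph is not monotone, and our results do not apply to it.

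We build on the theory of order-preserving recursions, including Loynes' backward construction [17], the saturation rule of Baccelli and Foss [2], and comparison methods for coupled queues [5]. Bousch and Mairesse [6] studied finite-range and uniformly topical maps, and proved an ergodic theorem for their growth rates. Merlet [20] treats the max-plus case. Existence of limiting growth rates for maps of this kind should be credited to that literature.

What we add is the connection to LDF and a quantitative theory. The bounds of [3], for example, involve a block length after which the saturated network is close to its limiting rate, and that length is not estimated there. For general random max-plus products, approximating the rate is NP-hard [4]. Concentration inequalities have been used to obtain convergence rates for subadditive processes in percolation [1]. We combine them with an induction that removes one user at a time.

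***Our Contributions.*** The first three contributions concern monotone unit payoffs with token increments.

First, we characterize feasibility under weighted LDF by the sign of a growth rate $\gamma$, when $\gamma\ne0$. The rate is a limit, and we do not give a closed form for it.

Second, we bound the deficits by $O(n\log(n/\epsilon)/\epsilon)$ wherever $\gamma=-\epsilon<0$, and give a lower bound that matches up to the logarithm. This is our main result. The same argument shows that, without truncation of deficits, all average payoffs converge at a polynomial rate.

Third, we show that the exact region is easier to compute than $R_{\rm IB}$ or $C$, unless NP has randomized polynomial-time algorithms. It can also be much larger than $R_{\rm IB}$. With bounded-degree interactions and random tie-breaking, LDF has a constant efficiency ratio, while $R_{\rm IB}$ may certify only $O(1/n)$.

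Finally, we extend the characterization to the constant increments used in [8], still for unit payoffs. For unrounded monotone payoffs we prove PSPACE-hardness.

***Paper Organization.*** Section 2 gives the model. Section 3 analyzes token increments, and Section 4 constant increments. Section 5 discusses practical consequences and Section 6 concludes. Proofs are in the Appendix.

## 2. System Model

### 2.1 Priority-Based Systems with Monotone Unit Payoffs

There are $n$ users, forming the set $N$. In each period the scheduler chooses an ordering $\mathbf d$ of $N$, called a priority decision. Let $S_i(\mathbf d)$ be the set of users ahead of user $i$. The users then receive a random payoff vector $\mathbf V(\mathbf d)$ with mean $\mathbf p(\mathbf d)$. We write $\preceq$ for coordinatewise order and $\mathbf 1$ for the all-ones vector.

**Definition 1.** The system has **monotone unit payoffs** if there is a random family of bits $B_i(S)\in\{0,1\}$, for $i\in N$ and $S\subseteq N\setminus\{i\}$, such that:

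- each $B_i(S)$ is nonincreasing in $S$;
- for every $\mathbf d$, the vector $\mathbf V(\mathbf d)$ has the law of $(B_i(S_i(\mathbf d)))_{i\in N}$.

Different periods use independent copies of the family.

The payoffs of different users may be dependent. User $i$ requires a long-run average payoff $q_i\in[0,1]$. Its truncated and untruncated deficits evolve as

$$X_i(t+1)=[X_i(t)+A_i(t+1)-V_i(\mathbf d(t+1))]^+,$$

$$X'_i(t+1)=X'_i(t)+A_i(t+1)-V_i(\mathbf d(t+1)).$$

They start at zero unless we say otherwise. We consider two kinds of increments.

- **Token increments.** The vectors $\mathbf A(t)\in\{0,1\}^n$ are i.i.d. with mean $\mathbf q$, independent of the bits $B$. Coin tossing of this kind is used in [12, 14]. Any joint law across users is allowed. One choice is the **common coin** $A_i=1\{\zeta\le q_i\}$, where $\zeta$ is uniform on $[0,1]$.
- **Constant increments.** Here $\mathbf A(t)=\mathbf q$ is rational, as in [8].

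The **$\mathbf w$-LDF policy** orders users by decreasing $w_iX_i(t)$. Its untruncated version uses $w_iX_i'(t)$. Ties follow a list that is either fixed or drawn independently, from a fixed law, in each period. The weights are positive and rational, and we scale them so that every $u_i=1/w_i$ is an integer. LDF is the case $\mathbf w=\mathbf 1$.

The feasibility region $F_{\mathbf w\text{-LDF}}$ consists of those $\mathbf q$ for which the truncated deficits are bounded in probability. For an irreducible chain this is positive recurrence, the definition used in [8].

The capacity region $C$ consists of the nonnegative vectors dominated by a convex combination of the $\mathbf p(\mathbf d)$. Let $D(S)$ be the set of decisions that put $S$ first. The inner bound of [8] is

$$R_{\rm IB}=\Big\{\mathbf q\succeq \mathbf 0:\ \exists\,\boldsymbol\alpha\succ\mathbf 0\ \ \forall S\subseteq N,\ \ \sum_{i\in S}\alpha_iq_i\le\min_{\mathbf d\in D(S)}\sum_{i\in S}\alpha_ip_i(\mathbf d)\Big\}.$$

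### 2.2 Example: Completion of Real-Time Tasks

Suppose one processor serves tasks in priority order during a period of length $\tau$, and the workloads $W_i\ge0$ have an arbitrary joint law. Then $B_i(S)=1\{W_i+\sum_{j\in S}W_j\le\tau\}$. This includes the geometric workloads of [10] and the system simulated in [8].

Suppose instead that a task needs several resources at once, and each resource goes to its highest-priority claimant. Join two users by an edge if they need a common resource. A user then succeeds exactly when none of its neighbors is ahead of it. We call this the **contention system** of the graph.

### 2.3 Example: General Monotone Payoffs Recorded by Sampling

The monotonicity condition of [8] concerns only means. It says that $p_i(\mathbf d)=f_i(S_i(\mathbf d))$ for nonincreasing set functions $f_i$. Take any such system, with payoffs scaled to $[0,1]$.

In each period, let the scheduler pick a user $I$ uniformly and record one unit for it with probability $V_I$. The recorded payoffs satisfy Definition 1 with
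$$B_i(S)=1\{I=i,\ \zeta'\le f_i(S)\},$$
where $\zeta'$ is an independent uniform variable. Their means are $\mathbf p(\mathbf d)/n$. By the martingale strong law, meeting $\mathbf q/n$ in recorded payoffs is equivalent to meeting $\mathbf q$ in true payoffs.

Every monotone system of [8] can therefore be operated so that our results apply, with rates measured in recorded units. The resources are unchanged. The resulting policy does differ from unsampled LDF, and its region need not be the same.

## 3. Performance Analysis

This section concerns token increments.

### 3.1 Feasibility Region of the $\mathbf w$-LDF Policy

For nonempty $S\subseteq N$, run untruncated $\mathbf w$-LDF with only the users of $S$ taking part. Equivalently, keep all other users permanently behind them. Let $\mathbf Z^S(t)=(w_iX_i'(t))_{i\in S}$, and write $\mathbf Z=\mathbf Z^N$.

**Definition 2.** The **speed** of $S$ is
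$$\gamma_S=\lim_{t\to\infty}\frac1t\min_{i\in S}Z_i^S(t).$$
We also set $v_i=\max_{S\ni i}\gamma_S$ and $\gamma=\max_S\gamma_S=\max_iv_i$.

The limit exists almost surely and is deterministic (Appendix A.1). If $\gamma_S>0$, every member of $S$ falls behind even when $S$ has the system to itself. The next theorem shows that, away from the critical case, this is the only obstruction.

**Theorem 1.** *Assume monotone unit payoffs and token increments.*

*(a) Almost surely, $\mathbf Z(t)/t\to\mathbf v$.*

*(b) If $\gamma<0$, then $\mathbf q\in F_{\mathbf w\text{-LDF}}$. If $\gamma>0$, some truncated deficit grows linearly almost surely, and $\mathbf q\notin F_{\mathbf w\text{-LDF}}$.*

*(c) Suppose $\mathbf w=\mathbf 1$ and the common coin is used. If $c\ge0$ and $\mathbf q'\preceq\mathbf q+c\mathbf 1$, then $\gamma(\mathbf q')\le\gamma(\mathbf q)+c$. Equality holds when $\mathbf q'=\mathbf q+c\mathbf 1$.*

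The proof is in Appendix A.4.

In the setting of (c), the set $\{\gamma<0\}$ is closed under lowering requirements. The critical set $\{\gamma=0\}$ meets each line parallel to $\mathbf 1$ at most once. A negative value $\gamma(\mathbf q)=-\epsilon$ means that $\mathbf q$ is at sup-norm distance $\epsilon$ from that set.

The inner bound is recovered in one step. Suppose $\mathbf q+\epsilon\mathbf u\in R_{\rm IB}$. Then
$$\mathrm E\sum_{i\in S}\alpha_iu_iZ_i^S(t)\le-\epsilon t\sum_{i\in S}\alpha_iu_i$$
for every $S$. A minimum is at most a weighted average, so $\gamma\le-\epsilon$.

### 3.2 Size of the Deficits

Outside $R_{\rm IB}$, the quadratic Lyapunov function of [8] is no longer available, and $\gamma<0$ is only an asymptotic statement. Nevertheless, it implies an explicit bound at all times.

**Theorem 2.** *Assume monotone unit payoffs and token increments, and let $\gamma=-\epsilon<0$. The users can be listed as $i_1,\dots,i_n$ so that, for all $t\ge0$ and $\ell\ge0$,*
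$$\mathrm P\big(w_{i_m}X_{i_m}(t)>m\ell\text{ for some }m\big)\le 864\,(n/\epsilon)^3e^{-\epsilon\ell/12}.$$
*In particular,*
$$\sup_t\ \mathrm E\max_iw_iX_i(t)\le\frac{36n}{\epsilon}\ln\frac{14n}{\epsilon}.$$
*For every $n$ and $\epsilon\in(0,1/4]$, some such system has $\mathbf w=\mathbf 1$, $\gamma=-\epsilon$ and $\sup_t\mathrm E\max_iX_i(t)\ge n/(8\epsilon)$.*

The proof is in Appendices A.2 and A.3, and has three steps.

1. A set with negative speed contains a user whose deficit is at the floor with probability $\Omega(\epsilon/n)$, even under a slightly heavier load.
2. Concentration of measure turns this into an exponential tail for that user under a lighter load.
3. We delete that user and raise the floor for the others by about $\log(n/\epsilon)/\epsilon$, which accounts for its interference. We then repeat.

### 3.3 Convergence Rate and Computation of the Region

**Theorem 3.** *Assume monotone unit payoffs and token increments. For every $\mathbf q$, feasible or not, every $\epsilon\in(0,1]$ and every $t\ge1$,*
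$$\mathrm P\big(\|\mathbf Z(t)/t-\mathbf v\|_\infty>\epsilon\big)\le\Big(\frac{9n}{\epsilon}\Big)^4\exp\Big(-\frac{\epsilon^2t}{64n}\Big).$$

The proof is in Appendix A.4.

Although $\gamma$ is a maximum of $2^n-1$ limits, one run of polynomial length estimates it. To compare with the known bounds, define the **level** of a region $\mathcal R$ as $\sup\{c:c\mathbf 1\in\mathcal R\}$.

**Theorem 4.** *Consider systems with monotone unit payoffs that can be sampled in polynomial time.*

*(a) For LDF with the common coin, the level of $F_{\rm LDF}$ can be computed to within $\epsilon$, with probability at least $1-\eta$, in time polynomial in $n$, $1/\epsilon$ and $\log(1/\eta)$.*

*(b) Computing the level of $C$ to within $1/(3n)$ is NP-hard. The same holds for $R_{\rm IB}$.*

The proof is in Appendix A.5.

### 3.4 Efficiency Ratio Analysis

The efficiency ratio of LDF is $\sup\{\rho:\rho C\subseteq F_{\rm LDF}\}$.

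**Theorem 5.** *Assume monotone unit payoffs, token increments and uniformly random tie-breaking. Suppose that $B_i(S)$ depends only on which neighbors of $i$ lie in $S$, in a graph of maximum degree $\Delta\ge1$. Suppose also that $\mathrm EB_i(\emptyset)>0$ for all $i$. Then the efficiency ratio of LDF is at least*
$$\frac1{4\Delta(\Delta+1)}.$$
*For the contention system of a connected graph, however, $\rho C\subseteq R_{\rm IB}$ implies $\rho\le(\Delta+1)/n$.*

The proof is in Appendix A.6. On a path, for instance, $R_{\rm IB}$ certifies a total throughput of at most one task per period, while LDF supports any equally shared total below $n/24$.

## 4. LDF with Constant Increments

### 4.1 Feasibility Region

We now take $\mathbf A(t)=\mathbf q$, which gives exactly the policies of [8]. Let $K_i$ be the denominator of $q_i$, and let $K$ be a common multiple of the $K_i$. The truncated chain has state space $\prod_iK_i^{-1}\mathbb Z_+$.

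Call the vector $\boldsymbol\phi$ of fractional parts of a state its **phase**. There are finitely many phases. Define $\gamma_S(\boldsymbol\phi)$, $\mathbf v(\boldsymbol\phi)$ and $\gamma(\boldsymbol\phi)$ as in Definition 2, starting from $\mathbf X'(0)=\boldsymbol\phi$.

**Theorem 6.** *Assume monotone unit payoffs and constant rational increments.*

*(a) Under untruncated $\mathbf w$-LDF started at zero, the average payoff of user $i$ converges almost surely to $q_i-v_i(\mathbf 0)/w_i$. All requirements are therefore met if and only if $\gamma(\mathbf 0)\le0$. For $\epsilon\in(0,1]$ and $t$ a positive multiple of $K$,*
$$\mathrm P\big(\|\mathbf Z(t)/t-\mathbf v(\mathbf 0)\|_\infty>\epsilon\big)\le\Big(\frac{18n}{\epsilon}\Big)^4\exp\Big(-\frac{\epsilon^2t}{256nK}\Big).$$

*(b) For truncated $\mathbf w$-LDF, let $\Gamma=\max_{\boldsymbol\phi}\gamma(\boldsymbol\phi)$. If $\Gamma<0$, a fixed finite set is reached from every state in finite mean time. If $\Gamma>0$, there are initial states from which some deficit tends to infinity with positive probability.*

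The proof is in Appendix A.7.

### 4.2 Example: Lowering a Requirement Can Hurt

The monotonicity in Theorem 1(c) fails for constant increments. Take the contention system in which Users 1 and 2 each conflict only with User 3. Run untruncated LDF with ties going to the lower index, and track $6(X_1'-X_3',\,X_2'-X_3')$.

For $\mathbf q=(7/10,7/10,1/5)$, both coordinates cycle through $0,-3,6,3$. The average payoffs are $(3/4,3/4,1/4)$, so every user is satisfied.

Now lower $q_2$ to $8/15$. The state passes through $(0,0),(-3,-4),(6,4),(3,0)$ and then repeats the cycle
$$(0,-4),\ (-3,-2),\ (6,6),\ (3,2),\ (0,-2),\ (-3,0).$$
The average payoffs are $(2/3,1/2,1/6)$, and every user falls short by $1/30$.

### 4.3 Payoffs of Several Units

The restriction to unit payoffs cannot simply be dropped.

**Theorem 7.** *Consider deterministic payoffs in $\{0,\dots,21\}$ that are nonincreasing in the set of users ahead and are specified by Boolean circuits. Run untruncated LDF with constant increments $q_i=12.5$, from given integer deficits in $[-8,8]$. It is PSPACE-hard to distinguish between the following cases:*

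- *every user has long-run average payoff $13$;*
- *some user has long-run average payoff $12$.*

*Moreover, for $n=4m+5$ there is an instance of the second case in which $X_i'(t)\le8-t/2$ for all $i$ and all $t\le2^{m-1}$.*

The proof is in Appendix A.8. By Theorem 3, sampling and tokens rule out such exponentially long transients on the same resources.

## 5. Some Practical Issues

*Admission control.* With monotone unit payoffs and tokens, a proposed $\mathbf q$ can be tested without a model. Run the untruncated policy for
$$t\ge64n\epsilon^{-2}\ln\big((9n/\epsilon)^4/\eta\big)$$
periods, and accept if all final deficits are negative. Whenever $|\gamma|>\epsilon$, this verdict on the truncated policy is correct with probability at least $1-\eta$.

*Excess payoffs.* It was observed in [8] that untruncated $\mathbf w$-LDF tends to equalize the weighted excess of achieved over required payoff. For monotone unit payoffs, Theorems 1 and 6 show that this excess is exactly $-v_i$. It is the same for all users precisely when $\gamma_N=\gamma$.

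*Other networks.* The proofs of the upper bounds use only properties (R1)–(R3) below, so they apply beyond LDF. Consider first-come first-served servers with workloads $y_i$ and replicated jobs that are cancelled on first completion. A job with replica sizes $b_j$ at the servers $j\in J$ changes each $y_i$, $i\in J$, to $\max(y_i,\min_{j\in J}(y_j+b_j))$. An interarrival time is then subtracted from all workloads. If jobs are i.i.d., and sizes and interarrival times take finitely many values in $[0,1]$, the three properties hold. The upper bounds of Theorems 2 and 3 then apply to these workloads.

## 6. Conclusion

With monotone unit payoffs and token increments, one growth rate determines whether LDF meets a noncritical set of requirements. It also bounds the deficits and can be estimated from a short run. We leave open the critical case for truncated deficits, the need for the logarithm in Theorem 2, and an analogue of that theorem for constant increments.

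## Appendix

### A.1 Regular Maps

Let $\Lambda=\Lambda_1\times\dots\times\Lambda_n$, where each $\Lambda_i$ is an additive subgroup of $\mathbb R$ containing $\mathbb Z$. Let $\mathbf 1_S$ be the indicator vector of $S$. Adding a scalar to a vector, or taking their maximum $\vee$, is done coordinatewise.

Call a map $G:\Lambda\to\Lambda$ **regular** if:

- **(R1)** $\mathbf y\preceq\mathbf y'$ implies $G(\mathbf y)\preceq G(\mathbf y')$;
- **(R2)** $\|G(\mathbf y)-\mathbf y\|_\infty\le1$;
- **(R3)** $G(\mathbf y+\mathbf 1_S)=G(\mathbf y)+\mathbf 1_S$ whenever $y_i\ge y_j+1$ for all $i\in S$ and $j\notin S$.

Taking $S=N$ shows that $G$ commutes with adding integers. In (R3) one may therefore lower the complement of $S$ instead of raising $S$.

**Lemma 1.** *With monotone unit payoffs and tokens, one period of untruncated $\mathbf w$-LDF acts on the weighted deficits as a regular map on $\prod_iw_i\mathbb Z$.*

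*Proof.* Fix the increments, the bits $B$ and the tie-breaking list. Consider unweighted deficits $\mathbf x,\mathbf x'$ such that $\mathbf x'-\mathbf x$ is a nonnegative integer vector.

If $x_i'=x_i$, every user ahead of $i$ in $\mathbf x$ is also ahead of $i$ in $\mathbf x'$. So $i$ is paid no more in $\mathbf x'$. If $x_i'\ge x_i+1$, the two payoffs differ by at most one. In both cases the difference remains a nonnegative integer. This proves (R1).

Property (R2) holds because $w_i\le1$. Raising a set that is already strictly ahead does not change the decision, which gives (R3). ∎

We call the argument for (R1) the *one-step comparison*. It also works for constant increments. It remains valid on the coordinates in $S$ if only $S$ takes part in $\mathbf x$ and further users take part in $\mathbf x'$.

**Restrictions.** Let $S\ne\emptyset$ and $U$ be disjoint, and let $\mathbf y$ be indexed by $S$. Extend $\mathbf y$ by an integer $M_+\ge\max\mathbf y+1$ on $U$, and by an integer $M_-\le\min\mathbf y-1$ elsewhere. Define $G^{S|U}(\mathbf y)$ to be the $S$-part of the image under $G$.

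By (R3), this does not depend on $M_+$ or $M_-$. By (R1), the same value results from any coordinates that are at least $M_+$ on $U$ and at most $M_-$ outside $S\cup U$. The map $G^{S|U}$ is regular: to check (R3) for $T\subseteq S$, apply it to $T\cup U$. We write $G^S=G^{S|\emptyset}$. For LDF, $G^S$ is the map in which only $S$ takes part.

The **mirror** $\mathbf y\mapsto-G(-\mathbf y)$ of a regular map is also regular, by (R3) for complements.

From now on, $G_1,G_2,\dots$ are i.i.d. regular maps taking finitely many values. Put
$$\mathbf Z^{S|U}(t)=G_t^{S|U}\circ\dots\circ G_1^{S|U}(\mathbf 0).$$
For fixed $t$ and large $M$, this is the $S$-part of the full orbit started from $M$ on $U$, $0$ on $S$ and $-M$ elsewhere. Hence (R1) gives

$$Z_i^{S|U}(t)\le Z_i^{S'|U'}(t)\quad\text{if } i\in S\cap S',\ U\subseteq U',\ S\cup U\subseteq S'\cup U'.\tag{1}$$

The stationary array $\lfloor\min G_t\circ\dots\circ G_{s+1}(\mathbf 0)\rfloor$ is superadditive and is bounded in absolute value by $t-s$. By Kingman's theorem [15], $\min\mathbf Z(t)/t$ converges almost surely and in mean to a constant in $[-1,1]$. The same applies to restrictions and mirrors.

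Denote the limits of $\min\mathbf Z^{S|U}(t)/t$ and $\max\mathbf Z^{S|U}(t)/t$ by $\gamma_{S|U}$ and $\bar\gamma_{S|U}$. Set $\gamma_S=\gamma_{S|\emptyset}$, and define $\mathbf v$ and $\gamma$ as in Definition 2.

### A.2 A Bound Above a Moving Floor

We index time backwards from the present. Given integers $g=(g_k)_{k\ge0}$ and a horizon $t$, define the **backward process** on $S$ by

$$\mathbf y(t)=g_t\mathbf 1,\qquad \mathbf y(k)=G^S_{k+1}(\mathbf y(k+1))\vee g_k\quad(0\le k<t).$$

Let $\Phi_t^S(g)=\mathbf y(0)$. This is nondecreasing in $g$ and in $t$, and $\Phi_t^S(g+c)=\Phi_t^S(g)+c$ for integers $c$. Write $g[b]$ for the floor $g[b]_k=\lfloor-bk\rfloor$.

**Proposition 1.** *For every $\delta\in(0,1]$ there is an ordering $i_1,\dots,i_n$ such that, for all $t\ge0$ and all real $\ell$,*
$$\mathrm P\big(\Phi_t^N(g[\gamma+3\delta])_{i_m}>m\ell\text{ for some }m\big)\le32(n/\delta)^3e^{-\delta\ell/4}.$$

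We first find one user in each set that is often at the floor.

**Lemma 2.** *Every nonempty $S$ contains a user $i(S)$ such that, for all $t$,*
$$\mathrm P\big(\Phi_t^S(g[\gamma+\delta])_{i(S)}\le0\big)\ge\frac{\delta}{3n}.$$

*Proof.* Put $b=\gamma+\delta\le2$ and $h_s=\lfloor bs\rfloor$. Consider the forward process
$$\mathbf Y(0)=\mathbf 0,\qquad\mathbf Y(s)=G_s^S(\mathbf Y(s-1))\vee h_s.$$
Let $L_t$ count the times $1\le s\le t$ at which some coordinate equals $h_s$.

The floor acts only at these times. It adds at most $3$ to any coordinate, by (R2) and $h_s-h_{s-1}\le2$. Induction gives $\mathbf Y(t)\preceq\mathbf Z^S(t)+3L_t$. Thus $h_t\le\min\mathbf Z^S(t)+3L_t$, and
$$\liminf_t\mathrm EL_t/t\ge(b-\gamma_S)/3\ge\delta/3.$$

Reversing the order of the maps shows that $\mathbf Y(s)-h_s$ has the law of $\Phi_s^S(g)$, where $g_k=h_{s-k}-h_s\ge\lfloor-bk\rfloor$. Consequently,
$$\mathrm P(Y_i(s)=h_s)\le\pi_i(s):=\mathrm P\big(\Phi_s^S(g[b])_i\le0\big).$$
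Each $\pi_i(s)$ is nonincreasing in $s$, and $\mathrm EL_t\le\sum_{s\le t}\sum_{i\in S}\pi_i(s)$. So the limits of the $\pi_i$ sum to at least $\delta/3$. Choose a user with the largest limit. ∎

Next we strengthen this small probability to a tail bound. Let $\omega=(\omega_1,\dots,\omega_t)$ have independent coordinates with finite ranges. For a nonempty event $E$ and weights $a_k>0$, put
$$\rho(\omega')=\min_{\omega\in E}\sum_ka_k1\{\omega_k\ne\omega_k'\}.$$
The bounded differences inequality [19], applied to both tails of $\rho$, gives

$$\mathrm P(E)\,\mathrm P(\rho\ge r)\le\exp\Big(-r^2\Big/\sum_ka_k^2\Big)\qquad(r\ge0).\tag{2}$$

**Lemma 3.** *For every nonempty $S$, every $t$ and every integer $x\ge1$,*
$$\mathrm P\big(\Phi_t^S(g[\gamma+2\delta])_{i(S)}>x\big)\le\frac{3n}{\delta}e^{-\delta x/4}.$$

*Proof.* Let $\omega$ and $\omega'$ be two realizations of $(G_1,\dots,G_t)$. Let $j_k$ be the number of positions among the first $k$ at which they differ. We claim that, for every floor $g$,

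$$\Phi_t^S(g;\omega')\preceq\Phi_t^S(g+2j;\omega).\tag{3}$$

Let $\mathbf y'$ and $\mathbf y$ be the backward processes on the left and right. We prove $\mathbf y(k)\succeq\mathbf y'(k)+2j_k$ by downward induction. There is equality at $k=t$.

If the maps at position $k+1$ agree, then $j_{k+1}=j_k$, and regularity preserves the inequality. If they differ, then $j_{k+1}=j_k+1$. By (R2), applying the two maps reduces each coordinate difference by at most $2$, leaving at least $2j_k$. In both cases the floors at position $k$ differ by $2j_k$, so taking maxima preserves the inequality. Since $j_0=0$, (3) follows.

Now let $E$ be the event of Lemma 2, and choose
$$a_k=\frac1{k+x/\delta},\qquad\text{so that}\qquad\sum_{k\ge1}a_k^2\le\frac\delta x.$$
Suppose $\rho(\omega')<\delta/2$, and let $\omega\in E$ attain the minimum. The weights decrease, so $j_ka_k<\delta/2$. That is, $2j_k<\delta k+x$ for every $k$. By integrality,
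$$g[\gamma+2\delta]+2j\le g[\gamma+\delta]+x.$$
By (3) and $\omega\in E$, we get $\Phi_t^S(g[\gamma+2\delta];\omega')_{i(S)}\le x$. Finally, (2) and Lemma 2 give $\mathrm P(\rho\ge\delta/2)\le(3n/\delta)e^{-\delta x/4}$. ∎

*Proof of Proposition 1.* The bound exceeds one if $\ell<3$, so assume $\ell\ge3$. Define
$$S_1=N,\qquad i_m=i(S_m),\qquad S_{m+1}=S_m\setminus\{i_m\}.$$
Put $\ell_k=\ell+\delta k/n$, and introduce the floors
$$g^m_k=\lfloor-(\gamma+3\delta)k+m\ell_k\rfloor,\qquad 0\le m\le n.$$
Let $\mathbf y^m$ be the backward process on $S_m$ with floor $g^{m-1}$. All these processes use the same maps and the same horizon $t$. In particular, $\mathbf y^1(0)=\Phi_t^N(g[\gamma+3\delta])$.

*Step 1: user $i_m$ stays below the next floor.* The expression defining each floor has slope at most $-(\gamma+2\delta)$ in $k$. Hence
$$g^{m-1}_{k+s}\le g^{m-1}_k+1+g[\gamma+2\delta]_s\qquad(s\ge0).$$
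Apply Lemma 3 to the maps $G_{k+1},\dots,G_t$, with $x=\lfloor\ell_k\rfloor-2$. Except with probability at most $(3n/\delta)e^{-\delta(\ell_k-3)/4}$,

$$y^m_{i_m}(k)\le g_k^{m-1}+\lfloor\ell_k\rfloor-1\le g^m_k-1.\tag{4}$$

Sum over $m$ and $k$. The probability that (4) ever fails is at most
$$\frac{3n^2}{\delta}\cdot\frac{e^{3/4}e^{-\delta\ell/4}}{1-e^{-\delta^2/(4n)}}\le\frac{3n^2}{\delta}\,e^{3/4}\,\frac{5n}{\delta^2}\,e^{-\delta\ell/4}\le32(n/\delta)^3e^{-\delta\ell/4}.$$

*Step 2: the next floor replaces user $i_m$.* Assume that (4) holds for all $m$ and $k$. We claim that, for $m<n$,

$$\mathbf y^m(k)|_{S_{m+1}}\preceq\mathbf y^{m+1}(k)\qquad(0\le k\le t).\tag{5}$$

This holds at $k=t$. Suppose it holds at $k+1$. Let $\mathbf z$ equal $\mathbf y^{m+1}(k+1)$ on $S_{m+1}$, and equal $g^m_{k+1}-1$ at $i_m$. By (4), $\mathbf y^m(k+1)\preceq\mathbf z$.

All coordinates of $\mathbf y^{m+1}(k+1)$ are at least $g^m_{k+1}$. So $z_{i_m}$ is an integer at least one below every other coordinate of $\mathbf z$. By (R1) and the definition of restriction,
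$$G_{k+1}^{S_m}(\mathbf y^m(k+1))|_{S_{m+1}}\preceq G_{k+1}^{S_m}(\mathbf z)|_{S_{m+1}}=G_{k+1}^{S_{m+1}}(\mathbf y^{m+1}(k+1)).$$
Since $g_k^{m-1}\le g_k^m$, this proves (5) at $k$.

Chaining (5) and using (4) gives $y^1_{i_m}(0)\le y^m_{i_m}(0)\le m\ell$ for every $m$. ∎

### A.3 Proof of Theorem 2

The weighted truncated deficits at time $t$ have the law of $\Phi_t^N(g[0])$. Proposition 1 with $\delta=\epsilon/3$ gives the tail bound. Integrating the smaller of that bound and one,
$$\mathrm E\max_iw_iX_i(t)\le\frac{12n}{\epsilon}\Big(1+\ln\frac{864n^3}{\epsilon^3}\Big)\le\frac{36n}{\epsilon}\ln\frac{14n}{\epsilon}.$$

For the lower bound, let $\xi_1,\dots,\xi_n$ be independent fair bits. Put
$$B_1(S)=\xi_1,\qquad B_k(S)=\xi_k1\{k-1\notin S\}\quad(k\ge2).$$
Use the common coin with $q_i=\lambda=1/2-\epsilon$ for all $i$, and break ties in favor of the lower index.

When only $S$ takes part, the untruncated deficit of its smallest member is a random walk with drift $-\epsilon$. Thus $\gamma_S\le-\epsilon$, with equality for singletons, and $\gamma=-\epsilon$.

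Set $Q_1=X_1$ and $Q_k=X_k-X_{k-1}$. User $k\ge2$ is paid exactly when $Q_k>0$ and $\xi_k=1$. Hence $Q_1,\dots,Q_n$ are queues in tandem, with Bernoulli$(\lambda)$ input and service probability $1/2$. Their total content is $X_n$.

By the discrete-time Burke theorem [11], the output of such a queue in steady state is again a Bernoulli$(\lambda)$ process. The first queue has stationary mean $\lambda/(2\epsilon)$, by its birth–death equations. The later queues cannot serve an arrival in the same period, and have mean $\lambda(1-\lambda)/\epsilon$. Each mean is at least $1/(8\epsilon)$. Convergence to stationarity and Fatou's lemma complete the proof. ∎

### A.4 Proof of Theorems 1 and 3

We prove Theorem 3 for arbitrary i.i.d. regular maps with finitely many values. Write
$$\beta=2200(n/\epsilon)^3\exp(-\epsilon^2t/(64n)).$$

*Step 1: the largest and smallest coordinates.* Take $\delta=\epsilon/4$ and $a=\gamma+3\delta$. Dropping all floors except the initial one gives
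$$\Phi_t^N(g[a])\succeq G_1\circ\dots\circ G_t(\mathbf 0)+\lfloor-at\rfloor.$$
The composition has the law of $\mathbf Z(t)$. Proposition 1 with $\ell=(\epsilon t/4-1)/n$ yields
$$\mathrm P\big(\max\mathbf Z(t)>(\gamma+\epsilon)t\big)\le\beta.$$
(If $\ell<0$, then $\beta>1$.) Thus $\max\mathbf Z(t)/t$ has limit at most $\gamma$. By (1), the limit is at least $\gamma$.

Apply this conclusion to the maps $G^{S|U}$, and then to the mirrors of the maps $G^S$. We obtain

$$\bar\gamma_{S|U}=\max_{\emptyset\ne T\subseteq S}\gamma_{T|U},\qquad\mathrm P\big(\max\mathbf Z^{S|U}(t)>(\bar\gamma_{S|U}+\epsilon)t\big)\le\beta,\tag{6}$$

$$\gamma_S=\min_{\emptyset\ne T\subseteq S}\bar\gamma_{T|S\setminus T},\qquad\mathrm P\big(\min\mathbf Z^S(t)<(\gamma_S-\epsilon)t\big)\le\beta.\tag{7}$$

*Step 2: an individual coordinate.* Fix $i$, and let
$$W=\{j:v_j\ge v_i\},\qquad U=\{j:v_j>v_i\}.$$
Each $j$ belongs to a set $S$ with $\gamma_S=v_j$, and every member $k$ of that set has $v_k\ge v_j$. By (1), it follows that $\gamma_W\ge v_i$. Likewise $\gamma_U>v_i$ if $U$ is nonempty.

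We claim that $\bar\gamma_{N\setminus U|U}\le v_i$. Otherwise (6) gives a nonempty $T\subseteq N\setminus U$ with $\gamma_{T|U}>v_i$. Put $S=T\cup U$, and choose $T'$ attaining the minimum in (7).

- If $T'$ meets $U$, then (1) gives $\gamma_S=\bar\gamma_{T'|S\setminus T'}\ge\gamma_U>v_i$.
- If $T'\subseteq T$, then (1) gives $\gamma_S=\bar\gamma_{T'|S\setminus T'}\ge\gamma_{T|U}>v_i$.

In either case every $j\in T$ has $v_j>v_i$. This contradicts $T\cap U=\emptyset$ and proves the claim.

By (1),
$$\min\mathbf Z^W(t)\le Z_i(t)\le\max\mathbf Z^{N\setminus U|U}(t).$$
So (6) and (7) give $\mathrm P(|Z_i(t)/t-v_i|>\epsilon)\le2\beta$. A union bound over $i$ proves Theorem 3. Theorem 1(a) follows by Borel–Cantelli.

*Step 3: Theorem 1(b).* If $\gamma<0$, use Theorem 2. If $\gamma>0$, drive the truncated and untruncated processes with the same maps. By (R1), $w_iX_i(t)\ge Z_i(t)$ for all $i$, and part (a) gives linear growth of some deficit.

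*Step 4: Theorem 1(c).* We may assume $c\le1$. If $\zeta$ is the coin for $\mathbf q$, use $\zeta+c$ modulo one for $\mathbf q'$. Then
$$\mathbf A'\preceq\mathbf A+1\{\zeta>1-c\}\mathbf 1,$$
with almost sure equality when $\mathbf q'=\mathbf q+c\mathbf 1$. By regularity, the untruncated deficits for $\mathbf q'$ are at most those for $\mathbf q$ plus the number of periods with $\zeta>1-c$. In the equality case they are equal to this sum. Divide by $t$ and use part (a). ∎

### A.5 Proof of Theorem 4

By Theorem 1(b) and (c), the level of $F_{\rm LDF}$ is the value of $-\gamma$ at $\mathbf q=\mathbf 0$. Theorem 3 therefore proves (a).

For (b), take a connected graph with $n\ge2$ vertices and fractional chromatic number $\chi$. Thus $1/\chi$ is the largest $c$ for which some random independent set contains each vertex with probability at least $c$. Approximating $\chi$ within any constant factor is NP-hard [18], and one may treat connected components separately. Since $1/\chi\ge1/n$, computing $1/\chi$ to within $1/(3n)$ is NP-hard.

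In the contention system, the successful users form an independent set. Any independent set succeeds if it is placed first. The level of $C$ is therefore $1/\chi$.

For $R_{\rm IB}$, use the system in which a user fails exactly when all its neighbors are ahead of it. This system also has monotone unit payoffs. We show that the level is $1-1/\chi$.

The failing users form an independent set, and any independent set fails if it is placed last. So some mixture of payoff vectors is at most $(1-1/\chi)\mathbf 1$. The constraint for $S=N$ then bounds the level by $1-1/\chi$.

For the reverse inequality we use the geometric theorem of [8, Section 3.3]. Let $R$ consist of the vectors $\mathbf q\succeq\mathbf 0$ with the following property: for every nonempty $S$, the restriction $\mathbf q|_S$ is dominated by some point of $\mathrm{Conv}\{\mathbf p(\mathbf d)|_S:\mathbf d\in D(S)\}$, and dominates no point of it. For monotone systems, that theorem gives $\mathrm{int}(R)\subseteq R_{\rm IB}$.

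Let $\mathbf 0\prec\mathbf q\prec(1-1/\chi)\mathbf 1$. We check that $\mathbf q\in R$.

- Suppose $S\ne N$. Some member of $S$ has a neighbor outside $S$ and always succeeds, so $\mathbf q|_S$ dominates no mixture. Ordering $S$ by decreasing distance from $N\setminus S$ makes all its members succeed, which dominates $\mathbf q|_S$.
- Suppose $S=N$. In every mixture some user fails with probability at most $1/\chi$, so $\mathbf q$ dominates no mixture. Ordering users by decreasing distance from a uniformly chosen root makes only the root fail. This gives mean payoff $(1-1/n)\mathbf 1\succeq\mathbf q$.

The whole open box lies in $R$, and hence in $R_{\rm IB}$. ∎

### A.6 Proof of Theorem 5

Put $\mu_i=\mathrm EB_i(\emptyset)$ and $\kappa=2\Delta$. Let $\mathbf q\in\rho C$ with $\rho<1/(2\kappa(\Delta+1))$. Then $q_i\le\rho\mu_i$.

In a state $\mathbf z\in\mathbb Z^n$, call a user a *peak* if none of its neighbors has a larger coordinate. Every other user has a neighbor that is higher by at least one. Hence
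$$\sum_{i\text{ not a peak}}\kappa^{z_i}\le\frac\Delta\kappa\sum_j\kappa^{z_j}=\frac12\sum_j\kappa^{z_j}.$$
Let $s_i$ be the success probability of user $i$ in this state. Random tie-breaking gives $s_i\ge\mu_i/(\Delta+1)$ for every peak. By independence of tokens and payoffs,
$$\mathrm E\kappa^{A_i-V_i}\le1+(\kappa-1)(q_i-s_i/\kappa).$$
The drift of $L(\mathbf z)=\sum_i\kappa^{z_i}/\mu_i$ is therefore at most
$$(\kappa-1)\Big(\rho-\frac1{2\kappa(\Delta+1)}\Big)\sum_i\kappa^{z_i}\le-cL(\mathbf z)$$
for some $c\in(0,1)$. Thus $\mathrm E\kappa^{\max\mathbf Z(t)}\le(1-c)^tL(\mathbf 0)$. Jensen's inequality gives $\gamma<0$, and Theorem 1 gives feasibility.

In a connected contention system, ordering users by increasing distance from $j$ makes only $j$ succeed. So $\mathbf q\in R_{\rm IB}$ implies $\sum_i\alpha_iq_i\le\min_j\alpha_j$, and hence $\sum_iq_i\le1$. A proper coloring shows that $\mathbf 1/(\Delta+1)\in C$. The last assertion follows. ∎

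### A.7 Proof of Theorem 6

Fix a phase $\boldsymbol\phi$. A block of $K$ untruncated periods maps $\boldsymbol\phi+\mathbb Z^n$ to itself. In the coordinates
$$z_i=w_i(X_i'-\phi_i)/(2K),$$
the block maps are i.i.d. and take finitely many values. We check that they are regular.

The one-step comparison gives (R1). Each weighted deficit moves by at most one per period, which gives (R2). If $z_i\ge z_j+1$, the weighted deficits differ by more than $2K-1$. This gap shrinks by at most $2(K-1)$ before the last decision of the block, so $i$ stays ahead of $j$. This gives (R3).

Appendix A.4 therefore applies to the block maps, whose speeds are half the speeds per period. This proves convergence for every phase. Using $t/K$ blocks and accuracy $\epsilon/2$ gives the bound in (a).

For (b), write $\mathbf Z^{S,\boldsymbol\phi}$ for the weighted untruncated process on $S$ started at $\boldsymbol\phi$.

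Suppose $\Gamma<0$. There are finitely many phases, so we can choose $T$ with $\mathrm E\max\mathbf Z^{N,\boldsymbol\phi}(T)\le-2$ for all of them. Let $L(\mathbf x)=\max_iw_ix_i$, and start from a state $\mathbf x$ with $L(\mathbf x)>2nT$.

Sort the numbers $0,w_1x_1,\dots,w_nx_n$. Some consecutive gap exceeds $2T$. Let $S$ be the set of users above it. For $T$ periods these users remain ahead of all others and are not truncated.

Let $\boldsymbol\phi$ be the phase of $\mathbf x$, and let $M=\lceil L(\mathbf x)\rceil$. Then $\boldsymbol\phi+M\mathbf u-\mathbf x$ is a nonnegative integer vector. The one-step comparison gives
$$\mathrm EL(\mathbf X(T))\le M+\mathrm E\max\mathbf Z^{N,\boldsymbol\phi}(T)\le L(\mathbf x)-1.$$
By Foster's criterion for the $T$-step chain, the finite set $\{L\le2nT\}$ is reached in finite mean time.

Suppose $\Gamma>0$, and choose $S$ and $\boldsymbol\phi$ with $\gamma_S(\boldsymbol\phi)>0$. For a large integer $M$, with positive probability $\mathbf Z^{S,\boldsymbol\phi}(t)+M$ stays positive forever and tends to infinity. Start the truncated chain at $\boldsymbol\phi+M\mathbf u$. On that event, the one-step comparison shows inductively that no member of $S$ is truncated and that $w_iX_i(t)\ge Z_i^{S,\boldsymbol\phi}(t)+M$ for $i\in S$. ∎

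### A.8 Proof of Theorem 7

Given a circuit $f:\{0,1\}^m\to\{0,1\}^m$, it is PSPACE-hard to decide whether the orbit of $0^m$ contains a string whose first bit is one. Indeed, $f$ can encode one step of a polynomial-space machine, with the first bit indicating acceptance.

We give each user an integer *position* and a *move* in $\{-8,\dots,13\}$. The move is a nondecreasing function of the set of users ahead. The payoff is $13$ minus the move. Then $X_i'(t)$ equals the position minus $t/2$, so LDF orders users by position.

*Computing the orbit.* Two reference users stay at positions $-1$ and $1$. There are also two banks, each with users $(j,b)$ for $1\le j\le m$ and $b\in\{0,1\}$. A bank *displays* the string $s$ if each $(j,s_j)$ is at $8$ and its other users are at $-8$.

The dual-rail construction [9] gives polynomial-size monotone circuits $h_{j,b}$ whose value on the set $\{(k,s_k):k\le m\}$ is $1\{f(s)_j=b\}$. User $(j,b)$ moves by $+8$ in either of two cases:

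- the lower reference is ahead of it;
- the upper reference is ahead of it, and $h_{j,b}$ equals one on the set of users of the other bank that are ahead of it.

Otherwise it moves by $-8$. This rule is nondecreasing.

Start one bank displaying $0^m$, with all users of the other bank at zero. In each period the displaying bank returns to zero, and the other bank displays the next string of the orbit.

*Changing the long-run payoffs.* Add users $a,b,c$ at positions $7,7,2$. Each of $a,b$ moves by $+3$ if $c$ is ahead of it, and by $-1$ otherwise. User $c$ moves by $+1$ if $a$ or $b$ is ahead of it, and by $-3$ otherwise. In addition, when user $(1,1)$ of either bank is ahead of one of these three users, its move is increased by $10$ for $a$ and by $8$ for $b$ or $c$. These rules are also nondecreasing.

Until a string with first bit one is displayed, their positions cycle through
$$(7,7,2),\ (6,6,3),\ (5,5,4),\ (4,4,5).$$
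If no such string appears, all positions stay bounded and every average payoff is $13$.

Otherwise all three users receive their increase at the first such display. Afterwards $c$ is at position at least $10$. The offsets of $(a,b)$ from $c$ lie on, and then follow, the sequence
$$(7,5)\to(5,3)\to(3,1)\to(1,-1)\to(-1,1)\to(1,-1)\to\cdots.$$
Some user among $a,b$ is always ahead of $c$, so $c$ rises by one in every period. All three stay above position $8$ and receive no further increase. Their average payoffs are $12$. No move in this construction depends on a tie.

Finally, let $f$ increment a binary counter whose first bit is the most significant. All positions are then at most $8$ through time $2^{m-1}$, which proves the last assertion. ∎
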